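\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\Hc}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dimension-Free Convergence Thresholds for the Distributed Fixed Point Method on Fixed and Time-varying Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
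In the distributed fixed point method DFIX, each of $n$ nodes applies one component of a map $T$ to its own estimate and then averages with its neighbours. The method is known to converge for affine contractions in the infinity norm. We ask how small the \emph{Euclidean} Lipschitz constant $\mu$ of a possibly nonlinear map $T$ must be, when the network is connected and the weights are symmetric. The answer does not depend on the size or the spectral gap of the network. On a fixed network, $\mu\le1/\sqrt2$ gives linear convergence, and no larger constant works for all networks. If every link is active at least once in any $B$ consecutive iterations, then $\mu\le c/(B\log 2B)$ suffices, where $c$ depends only on a lower bound for the positive weights and the self-weights. For weights of period $B$ the condition becomes $\mu\le c/B$, and this order is optimal. If each link is active with probability at least $\gamma$ given the past, then $\mu\le c\sqrt\gamma$ gives convergence in mean square.
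\end{abstract}

\section{Introduction}
We study the equation
\begin{equation}\label{fp}
y=T(y),
\end{equation}
where $T=(T_1,\dots,T_n):\R^n\to\R^n$ is a contraction with fixed point $y^*$. The component $T_i$ is known only to node $i$ of a network, and all nodes have to find $y^*$. The basic case is $T(y)=My+d$, obtained by splitting a linear system $Ay=b$. Nonlinear maps arise from complementarity problems, where $T(y)=\max\{0,My+d\}$, and from best responses in games.

For affine $T$, Jakoveti\'c, Kreji\'c, Krklec Jerinki\'c, Malaspina and Micheletti \cite{dfix} introduced the method DFIX. Every node stores an estimate of the whole solution, recomputes its own coordinate, and averages the result with its neighbours. They proved linear convergence when $\|M\|_\infty<1$, on fixed and on time-varying directed networks. This condition involves no parameter of the network.

The centralized iteration, however, converges for a contraction in any norm. For the Euclidean norm, the result of \cite{dfix} yields only the condition $\|M\|_2<1/\sqrt n$. It does not cover dense matrices whose entries cancel, such as a Hadamard matrix scaled to a fixed spectral norm. For iterations with arbitrary delays this loss cannot be avoided, since there $\rho(|M|)<1$ is necessary \cite{chazan}. Our question is whether it can be avoided in DFIX. \emph{Is there a Euclidean contraction constant that guarantees convergence on networks of every size, and how much of it is lost when links are used intermittently?}

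The closest results we know take one of two routes. Fullmer and Morse \cite{fullmer} allow time-varying networks, but each local map must be a paracontraction in a common norm. The coordinate updates of DFIX do not have this property in the Euclidean norm: if the $i$-th row $M_i$ is nonzero and $m_{ii}=0$, the update at node $i$ has norm $(1+|M_i|^2)^{1/2}>1$. The other route is to damp the update until averaging dominates it. It is taken by Li, Meng and Xie \cite{dop} for block-separable operators, and by Tatarenko and Nedi\'c \cite{tatarenko} and Bianchi and Grammatico \cite{bianchi} for strongly monotone games. Without constraints, Algorithm 1 of \cite{bianchi} applied to $I-T$ is a damped DFIX. That analysis covers every Euclidean contraction, but the network must be connected at each iteration, and the admissible step size tends to zero with the spectral gap.

We show that for symmetric weights no damping is needed below a threshold that is independent of $n$ and of the spectral gap. Let $\mu$ be the Euclidean Lipschitz constant of $T$. On a fixed connected network, DFIX converges linearly whenever $\mu\le1/\sqrt2$ (Theorem \ref{th:fixed}). Every larger constant fails for a linear map on a two-dimensional periodic grid (Theorem \ref{th:grid}). Thus nonlinear maps have exactly the same threshold as linear ones.

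For time-varying networks we assume that the positive weights and the self-weights are bounded below, and $c$ denotes a constant that depends only on this bound. If every link of a connected graph is used at least once in any $B$ consecutive iterations, then $\mu\le c/(B\log2B)$ suffices, and $\mu\le c/B$ suffices if the weights have period $B$ (Theorem \ref{th:time}). The order $1/B$ is optimal, already for linear maps and pairwise averaging (Theorem \ref{th:tree}). For randomly sampled links, the model of the experiments in \cite[Section 5.3]{dfix}, we obtain the sufficient condition $\mu\le c\sqrt\gamma$, where $\gamma$ is the sampling probability (Theorem \ref{th:random}).

Different nodes evaluate $T$ at different points, and the weights change, so there is no single matrix whose spectrum could be examined. Instead we measure a whole trajectory by a weighted sum of squared differences between estimates at different nodes and different times. Any such sum is contracted by $T$. This is the basic property of Dirichlet forms \cite{beurling}, and its use in a feedback loop is related to the multipliers of Zames and Falb \cite{zames}. The work lies in finding a sum that the network amplifies by a dimension-free factor. For this we borrow the argument of C\'ea's lemma \cite{cea}, and Kaplan's idea of testing a parabolic equation with a Hilbert transform in time \cite{kaplan}. The time-varying counterexample uses the principle of the counter-current heat exchanger, together with the logarithmic growth of triangular truncation, which Oswald \cite{oswald} applied to SOR (see also \cite{oswaldzhou}).

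Section 2 states the assumptions and a convergence criterion. Fixed networks are treated in Section 3 and time-varying networks in Section 4. Section 5 contains the two counterexamples, and Section 6 lists what remains open.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The network is an undirected connected graph $\G=(\V,\E)$ with $n\ge2$ nodes, and $W^k=[w^k_{ij}]$ is the weight matrix at iteration $k$.

\medskip\noindent{\bf Assumption A1.} There is $\mu<1$ such that $|T(x)-T(y)|\le\mu|x-y|$ for all $x,y\in\R^n$.

\medskip\noindent{\bf Assumption A2.} Every $W^k$ is symmetric and stochastic. Its diagonal entries and its nonzero off-diagonal entries are at least $w_{\min}>0$. If $i\ne j$ and $\{i,j\}\notin\E$, then $w^k_{ij}=0$.

\medskip\noindent A link $\{i,j\}$ is \emph{active} at iteration $k$ if $w^k_{ij}>0$.

\medskip\noindent{\bf Assumption A3.} Every link of $\G$ is active at least once in any $B$ consecutive iterations.

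\medskip\noindent By a \emph{fixed network} we mean the case $W^k=W$, $B=1$. Assumption A3 is stronger than the joint connectivity used in \cite{dfix}, since the same links have to recur. We state the method with a relaxation parameter $\omega\in(0,1]$. The undamped method is $\omega=1$.

\medskip\noindent{\bf Algorithm DFIX.} Node $i$ starts from any $x_i^0\in\R^n$ and repeats for $k\ge0$:
\begin{itemize}
\item[Step 1] $\hat x^{k+1}_{ii}=(1-\omega)x^k_{ii}+\omega T_i(x_i^k)$, and $\hat x^{k+1}_{ij}=x^k_{ij}$ for $j\ne i$.
\item[Step 2] $x_i^{k+1}=\sum_jw^k_{ij}\hat x_j^{k+1}$.
\end{itemize}

Let $e^k$ be the $n\times n$ matrix with rows $e_i^k=x_i^k-y^*$. Such matrices carry the Frobenius inner product and norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto diagonal matrices, and let $\Psi$ apply the map $z\mapsto T(y^*+z)-y^*$ to each row. Then $\Psi(0)=0$ and
\begin{equation}\label{error}
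e^{k+1}=W^k\big((I-\omega\Pi)e^k+\omega\Pi\Psi(e^k)\big).
\end{equation}
We say that DFIX \emph{converges linearly} if there are $C_0$ and $\tau<1$ such that $\|e^k\|\le C_0\tau^k\|e^0\|$ for all $k$ and all starting points. These two constants may depend on the network.

\begin{lemma}\label{lem:free}
Under A2 and A3, there is $\rho<1$ such that every product of $B$ consecutive operators $W^k(I-\omega\Pi)$ has norm at most $\rho$.
\end{lemma}
\begin{proof}
Both $I-\omega\Pi$ and $W^k$ are self-adjoint with spectrum in $(-1,1]$, so each preserves the norm of $x$ only if it fixes $x$. If the product preserves the norm of $x$, then $\Pi x=0$ and the rows of $x$ agree across every link of $\G$. A matrix with equal rows and zero diagonal is zero. Hence each product has norm less than one. The admissible $B$-tuples of weight matrices form a compact set, which gives a uniform bound.
\end{proof}

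A \emph{field} is a sequence $f=(f^k)_{k\in\Z}$ of real $n\times n$ matrices with $\|f\|^2:=\sum_k\|f^k\|^2<\infty$. Its value at node $i$ and time $k$ is the row $f_i^k$. A field is \emph{causal} if $f^k=0$ for $k<0$. For $k<0$ we define $W^k$ by repeating $W^0,\dots,W^{B-1}$ periodically, which preserves A2 and A3. Put
\[
(\Hc f)^k=f^k-W^{k-1}f^{k-1}.
\]
For a causal field $g$, let $Sg$ be the causal solution $f$ of
\begin{equation}\label{S}
h^k=f^k+\omega\Pi(g^k-f^k),\qquad f^{k+1}=W^kh^k,\qquad k\in\Z .
\end{equation}
By Lemma \ref{lem:free}, $S$ is a bounded linear operator. It does not involve $T$. Note that
\begin{equation}\label{Hh}
\Hc h=h-f=\omega\Pi(g-f).
\end{equation}

\begin{definition}
An \emph{energy} is a quadratic form
\[
Q(f)=\sum_{k,l\in\Z}\ \sum_{i,j\in\V}c_{ij}^{kl}\,|f_i^k-f_j^l|^2,\qquad c_{ij}^{kl}\ge0,
\]
such that $Q(f)\le C_Q\|f\|^2$ and $\|\Hc f\|^2\le C_QQ(f)$ for some $C_Q$ and all fields $f$.
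\end{definition}

\begin{lemma}\label{lem:gain}
Let A1--A3 hold. Suppose that an energy $Q$ and a number $\nu>0$ satisfy $Q(Sg)\le\nu^2Q(g)$ for all causal fields $g$. If $\mu\nu<1$, then DFIX converges linearly.
\end{lemma}
\begin{proof}
The field $z=Sg-g$ satisfies $z^{k+1}=W^k(I-\omega\Pi)z^k-(\Hc g)^{k+1}$. By Lemma \ref{lem:free}, $\|z\|$ is at most a constant times $\|\Hc g\|$. Hence, for some $C_1$,
\[
\|Sg\|\le\|g\|+C_1Q(g)^{1/2}.
\]
Choose $\varepsilon>0$ so that $\sigma:=\max\{\mu,\mu(\nu+\varepsilon C_1)\}<1$, and define the norm $\|f\|_*=Q(f)^{1/2}+\varepsilon\|f\|$. Applying A1 to each term gives $Q(\Psi(f))\le\mu^2Q(f)$ and $\|\Psi(f)\|\le\mu\|f\|$. Therefore $\|S\Psi(f)\|_*\le\sigma\|f\|_*$ for all causal $f$.

Fix $k_0\ge0$. Define the field $a$ by $a^k=0$ for $k<k_0$, $a^{k_0}=e^{k_0}$, and $a^{k+1}=W^k(I-\omega\Pi)a^k$ for $k\ge k_0$. Set
\[
f_{(0)}=0,\qquad f_{(p+1)}=a+S\Psi(f_{(p)}).
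\]
Then $\|f_{(p)}\|_*\le\|a\|_*/(1-\sigma)$ for all $p$. By \eqref{error} and induction on $p$, we have $f_{(p)}^k=e^k$ for $k_0\le k<k_0+p$. Letting $p\to\infty$ and bounding $\|a\|_*$ by Lemma \ref{lem:free}, we obtain
\[
s_{k_0}:=\sum_{k\ge k_0}\|e^k\|^2\le C_2\|e^{k_0}\|^2,
\]
where $C_2>1$ does not depend on $k_0$ or $e^0$. Thus $s_{k+1}=s_k-\|e^k\|^2\le(1-1/C_2)s_k$, and $\|e^k\|^2\le C_2(1-1/C_2)^k\|e^0\|^2$.
\end{proof}

We use the Fourier transform $\tilde f(\theta)=\sum_kf^k\ee^{\ii k\theta}$. A quadratic form has \emph{symbol} $\Sigma(\theta)$ if it equals $\frac1{2\pi}\int_{-\pi}^\pi\ip{\Sigma(\theta)\tilde f(\theta)}{\tilde f(\theta)}\,d\theta$. Complex inner products are linear in the first argument.

\section{DFIX on a Fixed Network}
The energy for a fixed network compares a node with its neighbours at odd time lags, and with itself at even time lags. Let $W^{(p)}=W$ for odd $p$ and $W^{(p)}=I$ for even $p$, and define
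\begin{equation}\label{QW}
Q_W(f)=\frac4\pi\sum_{p\ge1}\frac1{4p^2-1}\sum_{k\in\Z}\sum_{i,j}w^{(p)}_{ij}\,|f_i^{k+p}-f_j^k|^2 .
\end{equation}

\begin{lemma}\label{lem:symbol}
For any symmetric stochastic $W$, the form $Q_W$ has symbol
\[
|\cos(\theta/2)|\,(I-W)+|\sin(\theta/2)|\,(I+W).
\]
It is an energy for the fixed network with weights $W$.
\end{lemma}
\begin{proof}
Since $W^{(p)}$ is symmetric and stochastic, the sum over $k,i,j$ in \eqref{QW} has symbol $2(I-W^{(p)}\cos p\theta)$. The Fourier series
\[
|\sin(\theta/2)|=\frac2\pi-\frac4\pi\sum_{p\ge1}\frac{\cos p\theta}{4p^2-1}
\]
and its translate by $\pi$ give
\begin{align*}
|\cos(\theta/2)|+|\sin(\theta/2)|&=\frac4\pi-\frac8\pi\sum_{p\text{ even}}\frac{\cos p\theta}{4p^2-1},\\
|\cos(\theta/2)|-|\sin(\theta/2)|&=\frac8\pi\sum_{p\text{ odd}}\frac{\cos p\theta}{4p^2-1}.
\end{align*}
Together with $\sum_{p\ge1}(4p^2-1)^{-1}=1/2$, these identities yield the stated symbol, which is bounded. By convexity, $\|\Hc f\|^2\le\sum_{k,i,j}w_{ij}|f_i^{k+1}-f_j^k|^2\le\frac{3\pi}4Q_W(f)$.
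\end{proof}

\begin{theorem}\label{th:fixed}
Let A1--A3 hold for a fixed network, and let $\omega\in(0,1]$. If $\mu\le1/\sqrt2$, then DFIX converges linearly.
\end{theorem}
\begin{proof}
The eigenvalue $1$ of $W$ is simple, and the other eigenvalues have modulus at most some $\lambda<1$. We prove that
\begin{equation}\label{fixedgain}
Q_W(Sg)\le\sqrt{2+2\lambda^4}\;Q_W(g).
\end{equation}
The factor is smaller than $2$, so the theorem then follows from Lemma \ref{lem:gain}.

Let $f$ and $h$ be given by \eqref{S}. The fields are real, so it is enough to compare the integrands at a frequency $\theta\in(0,\pi)$. Consider the positive semidefinite matrices $R=\cos(\theta/2)(I-W)$ and $J=\sin(\theta/2)(I+W)$. They satisfy
\[
I-\ee^{\ii\theta}W=\ee^{\ii\theta/2}(R-\ii J).
\]
Put $q(x)=\ip{(R+J)x}{x}$, $a=\ip{R\tilde h}{\tilde h}$ and $b=\ip{J\tilde h}{\tilde h}$.

By \eqref{S} and \eqref{Hh},
\[
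(I-\ee^{\ii\theta}W)\tilde h=\omega\Pi(\tilde g-\tilde f),\qquad \tilde g-\tilde h=(I-\omega\Pi)(\tilde g-\tilde f).
\]
The inner product of these two matrices is $t:=\omega(1-\omega)\|\Pi(\tilde g-\tilde f)\|^2\ge0$. Hence
\[
\ip{(R-\ii J)\tilde h}{\tilde g}=\big(a+t\cos(\theta/2)\big)-\ii\big(b+t\sin(\theta/2)\big).
\]
The right side has squared modulus at least $a^2+b^2$. By the Cauchy--Schwarz inequality, the left side has modulus at most
\[
\big(a\ip{R\tilde g}{\tilde g}\big)^{1/2}+\big(b\ip{J\tilde g}{\tilde g}\big)^{1/2}\le\big((a+b)\,q(\tilde g)\big)^{1/2}.
\]
Thus $a^2+b^2\le(a+b)\,q(\tilde g)$.

Next, $\tilde f=\ee^{\ii\theta}W\tilde h$. The matrix $W$ commutes with $R$ and $J$, and $R$ vanishes on the eigenspace of the eigenvalue $1$. So $q(\tilde f)\le\lambda^2a+b$, and
\begin{align*}
(a+b)\,q(\tilde f)&\le(a+b)(\lambda^2a+b)\le\sqrt{2+2\lambda^4}\,(a^2+b^2)\\
&\le\sqrt{2+2\lambda^4}\,(a+b)\,q(\tilde g).
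\end{align*}
If $a+b=0$ then $q(\tilde f)=0$. In all cases $q(\tilde f)\le\sqrt{2+2\lambda^4}\,q(\tilde g)$, and integration gives \eqref{fixedgain}.
\end{proof}

\begin{remark}
Node $i$ may own a block of coordinates instead of a single one. The map $\Pi$ is then still an orthogonal projection, and the proofs in Sections 2--4 do not change.
\end{remark}

\section{Time-varying Network}
In this section $\omega=1$, and $c,C$ denote positive constants that depend only on $w_{\min}$. Their values may change from line to line.

When the weights vary, frequencies can no longer be treated one at a time. We therefore separate space and time differences. Let $L^k=I-W^k$, so that $0\preceq L^k\preceq2I$, and let $(\partial f)^k=f^k-f^{k-1}$. Define
\begin{gather*}
\Gamma(f)=\sum_k\ip{L^kf^k}{f^k}=\sum_k\sum_{\{i,j\}\in\E}w^k_{ij}|f_i^k-f_j^k|^2,\\
D(f)=\Gamma(f)+\|\partial f\|^2,\qquad \Theta(f)=Q_I(f),\qquad Q(f)=D(f)+\Theta(f).
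\end{gather*}
By Lemma \ref{lem:symbol}, $\Theta$ has symbol $|1-\ee^{\ii\theta}|$. We have $Q(f)\le8\|f\|^2$. Since $(\Hc f)^k=(\partial f)^k+L^{k-1}f^{k-1}$, we also have $\|\Hc f\|^2\le3D(f)$. Thus $Q$ is an energy.

We need the discrete Hilbert transform
\[
(\K f)^k=\frac1\pi\sum_{p\in\Z}\frac{f^{k+p}}{p+1/2}.
\]
It multiplies $\tilde f(\theta)$ by $(1-\ee^{\ii\theta})/|1-\ee^{\ii\theta}|$, while $\partial$ multiplies it by $1-\ee^{\ii\theta}$. Hence $\K$ is unitary, commutes with $\partial$ and $\Pi$, and satisfies
\begin{equation}\label{K}
\ip{\partial f}{\K f}=\Theta(f)=\Theta(\K f),\qquad|\ip{\partial f}{\phi}|^2\le\Theta(f)\Theta(\phi).
\end{equation}

\begin{lemma}\label{lem:kaplan}
Let A2 and A3 hold. Suppose that $D(\K v)\le\kappa^2D(v)$ for all causal fields $v$, where $\kappa\ge1$. Then $Q(Sg)\le C\kappa^2Q(g)$ for all causal fields $g$.
\end{lemma}
\begin{proof}
We first record two inequalities for arbitrary fields. Writing $\phi^{k+1}=\phi^k+(\partial\phi)^{k+1}$, we get
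\begin{equation}\label{cont}
|\ip{(\Hc-\partial)f}{\phi}|=\Big|\sum_k\ip{L^kf^k}{\phi^{k+1}}\Big|\le\sqrt{3D(f)D(\phi)}.
\end{equation}
Since $W^k$ is doubly stochastic, $2\ip{\Hc f}{f}$ equals $Z:=\sum_{k,i,j}w^k_{ij}|f_i^{k+1}-f_j^k|^2$. The terms with $i=j$ give $w_{\min}\|\partial f\|^2\le Z$. Inserting $f_i^{k+1}$ between $f_i^k$ and $f_j^k$ gives $\Gamma(f)\le\|\partial f\|^2+Z$. Therefore
\begin{equation}\label{coer}
\ip{\Hc f}{f}\ge\frac{w_{\min}}6D(f).
\end{equation}

Now let $f$ and $h$ be given by \eqref{S}, and put $v=h-g$. As $\omega=1$, we have $\Pi v=0$, and hence $\Pi\K v=0$. By \eqref{Hh}, $\Hc h$ is diagonal. It follows that
\[
\ip{\Hc v}{\phi}=-\ip{\Hc g}{\phi}\qquad\text{for }\phi=v\text{ and }\phi=\K v.
\]
For $\phi=v$, relations \eqref{K}--\eqref{coer} give
$\frac{w_{\min}}6D(v)\le\sqrt{\Theta(g)\Theta(v)}+\sqrt{3D(g)D(v)}$, and so
\begin{equation}\label{Dv}
D(v)\le C\big(\sqrt{\Theta(g)\Theta(v)}+D(g)\big).
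\end{equation}
For $\phi=\K v$, relations \eqref{K}, \eqref{cont} and \eqref{Dv} give
\begin{align*}
\Theta(v)&\le\sqrt{\Theta(g)\Theta(v)}+\kappa\sqrt{3D(v)}\,\big(\sqrt{D(v)}+\sqrt{D(g)}\big)\\
&\le C\kappa\big(\sqrt{\Theta(g)\Theta(v)}+D(g)\big).
\end{align*}
Hence $\Theta(v)\le C\kappa^2Q(g)$, and then $D(v)\le C\kappa Q(g)$ by \eqref{Dv}. Since $h=g+v$, we obtain $Q(h)\le C\kappa^2Q(g)$. Finally, $Sg=h-\Hc h$ and $Q(\Hc h)\le8\|\Hc h\|^2\le24Q(h)$.
\end{proof}

To estimate $\kappa$ we use the following known result (\cite{bcp}, \cite[Section 5.6]{grafakos}): for $3\le q<\infty$, the Hilbert transform on $L^2(\R;\ell^q)$ has norm at most an absolute constant times $q$. It implies that scalar sequences $z_1,\dots,z_\Delta\in\ell^2(\Z)$ satisfy
\begin{equation}\label{max}
\Big\|\max_{l\le\Delta}|\K z_l|\Big\|_{\ell^2}\le C\log(2\Delta)\Big\|\max_{l\le\Delta}|z_l|\Big\|_{\ell^2}.
\end{equation}
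Indeed, take $q=3+\log\Delta$, so that the $\ell^q$ and $\ell^\infty$ norms on $\R^\Delta$ differ by a factor at most $\ee$. Apply the result to the functions $\sum_pz_l^p\mathbf 1_{[p,p+1/4]}$. On $[k-\frac12,k-\frac14]$ their Hilbert transforms equal $-\frac14(\K z_l)^k$, up to an error at most $C\sum_p(1+p^2)^{-1}|z_l^{k+p}|$. Young's inequality bounds the contribution of the error.

\begin{prop}\label{prop:kappa}
Let A2 and A3 hold, and let $\Delta$ be the largest degree in $\G$. Every field $f$ satisfies
\[
D(\K f)\le CB^2\log^2(2\Delta)\,D(f).
\]
If $W^{k+B}=W^k$ for all $k$, then $D(\K f)\le CB^2D(f)$.
\end{prop}
\begin{proof}
Since $\|\partial\K f\|=\|\partial f\|$, only $\Gamma(\K f)$ has to be estimated.

Suppose first that the weights are periodic. Let $(\tau_sf)^k=f^{k+s}$ and
\[
\bar\Gamma(f)=\frac1B\sum_{s=0}^{B-1}\Gamma(\tau_sf)=\sum_k\ip{\bar Lf^k}{f^k},\qquad\bar L=\frac1B\sum_{s=0}^{B-1}L^s.
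\]
The matrix $\bar L$ does not depend on time, so $\bar\Gamma(\K f)=\bar\Gamma(f)$. For $0\le s<B$ we have $\Gamma(\tau_sf-f)\le2B^2\|\partial f\|^2$. Hence $\bar\Gamma(f)^{1/2}$ and $\Gamma(f)^{1/2}$ differ by at most $\sqrt2B\|\partial f\|$. Applying this to $f$ and to $\K f$ gives
\[
\Gamma(\K f)^{1/2}\le\Gamma(f)^{1/2}+2\sqrt2B\|\partial f\|.
\]

In the general case we treat the columns of $f$ separately, so we may assume that $f_i^k\in\R$. For a link $l=\{i,j\}$, let $a_l(k)$ be the first time in $\{k,\dots,k+B-1\}$ at which $l$ is active. Write
\[
f_i^k-f_j^k=y_l^k+z_{il}^k-z_{jl}^k,\qquad y_l^k=f_i^{a_l(k)}-f_j^{a_l(k)},\quad z_{il}^k=f_i^k-f_i^{a_l(k)}.
\]
Each active time equals $a_l(k)$ for at most $B$ values of $k$. Since $\K$ is unitary,
\[
\sum_{k,l}w_l^k|(\K y_l)^k|^2\le\sum_l\|y_l\|^2\le\frac B{w_{\min}}\Gamma(f).
\]
For every link $l$ at node $i$ we have $|z_{il}^k|\le o_i^k:=\sum_{s=1}^B|(\partial f)_i^{k+s}|$, and $\|o\|\le B\|\partial f\|$. The weights of the links at a node sum to at most one. So \eqref{max} gives
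\[
\sum_{i,k}\sum_{l\ni i}w_l^k|(\K z_{il})^k|^2\le\sum_{i,k}\max_{l\ni i}|(\K z_{il})^k|^2\le CB^2\log^2(2\Delta)\|\partial f\|^2.
\]
The quantity $\Gamma(\K f)$ is at most three times the sum of these two bounds.
\end{proof}

\begin{theorem}\label{th:time}
There is $c>0$, depending only on $w_{\min}$, with the following property. Under A1--A3 and with $\omega=1$, DFIX converges linearly in each of these cases:
\begin{enumerate}
\item[(1)] $\mu\le c/(B\log2B)$;
\item[(2)] $\mu\le c/(B\log2\Delta)$, where $\Delta$ is the largest degree in $\G$;
\item[(3)] $\mu\le c/B$ and $W^{k+B}=W^k$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Cases (2) and (3) follow from Proposition \ref{prop:kappa} and Lemmas \ref{lem:kaplan} and \ref{lem:gain}. A node has at most $1/w_{\min}$ active links at any iteration, so $\Delta\le B/w_{\min}$. Thus (1) follows from (2) after decreasing $c$.
\end{proof}

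Randomly sampled links can stay inactive for arbitrarily long, so A3 does not apply to them. We replace it as follows.

\medskip\noindent{\bf Assumption A3$'$.} The matrices $W^k$ are random. Conditionally on $W^0,\dots,W^{k-1}$, each link of $\G$ is active at iteration $k$ with probability at least $\gamma>0$.

\medskip\noindent No independence between different links is required.

\begin{theorem}\label{th:random}
There is $c>0$, depending only on $w_{\min}$, with the following property. Let A1, A2 and A3$'$ hold, with $\omega=1$ and $\mu\le c\sqrt\gamma$. Then, for every starting point, $\Ex\|e^k\|^2\to0$ at a linear rate and $e^k\to0$ almost surely.
\end{theorem}
\begin{proof}
Put $W^k=I$ for $k<0$. Call a random causal field $f$ \emph{adapted} if $\Ex\|f\|^2<\infty$ and each $f^k$ is a function of $W^0,\dots,W^{k-1}$.

We first replace Lemma \ref{lem:free}. By Gershgorin's theorem $I+W^k\succeq2w_{\min}I$, so $I-(W^k)^2\succeq2w_{\min}L^k$. If $y$ has zero diagonal and is a function of $W^0,\dots,W^{k-1}$, then
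\[
\Ex\|W^ky\|^2\le\Ex\|y\|^2-2\gamma w_{\min}^2\,\Ex\sum_{\{i,j\}\in\E}|y_i-y_j|^2\le\rho^2\,\Ex\|y\|^2
\]
for some $\rho<1$, because the sum is a positive definite form on matrices with zero diagonal. In particular $S$, like $\Psi$, maps adapted fields to adapted fields.

We next replace Proposition \ref{prop:kappa}. The form $\Gamma_\G(f)=\sum_k\sum_{\{i,j\}\in\E}|f_i^k-f_j^k|^2$ dominates $\Gamma$ and is invariant under $\K$. For adapted $v$, Assumption A3$'$ gives
\[
\Ex\Gamma(\K v)\le\Ex\Gamma_\G(\K v)=\Ex\Gamma_\G(v)\le\frac{\Ex\Gamma(v)}{\gamma w_{\min}}.
\]
So $\Ex D(\K v)\le\kappa^2\,\Ex D(v)$ with $\kappa^2=1/(\gamma w_{\min})$.

In the proof of Lemma \ref{lem:kaplan}, the two test identities and \eqref{K}--\eqref{coer} hold for every realization. The hypothesis on $\kappa$ is used only for $v=h-g$, which is adapted when $g$ is. Taking expectations and using the Cauchy--Schwarz inequality, we get $\Ex Q(Sg)\le C\gamma^{-1}\Ex Q(g)$ for adapted $g$.

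The proof of Lemma \ref{lem:gain} now applies to adapted fields, with $Q$ and all squared norms replaced by their expectations. It gives the linear decay of $\Ex\|e^k\|^2$. Consequently $\sum_k\|e^k\|^2$ is finite almost surely.
\end{proof}

\section{Examples of Divergence}
In both examples $T(y)=My$, where $M$ is real and has zero diagonal. Thus $M$ is the Jacobi matrix of $A=I-M$. We say that DFIX \emph{diverges} if its iterates are unbounded for some starting point.

\subsection{Two-dimensional grid}
Consider the periodic grid $(\Z/p\Z)^2$ with $n=p^2$ nodes and Metropolis weights. Each node gives weight $1/5$ to itself and to its four neighbours.

\begin{theorem}\label{th:grid}
Let $1/\sqrt2<\mu<1$ and $\omega\in(0,1]$. For every sufficiently large $p$ divisible by $4$, there is a real matrix $M$ with zero diagonal and $\|M\|_2=\mu$ for which DFIX diverges on this grid.
\end{theorem}
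\begin{proof}
The characters $\chi_\eta(j)=\ee^{\ii\eta\cdot j}$, with $\eta\in\frac{2\pi}p\Z^2\cap(-\pi,\pi]^2$, are eigenvectors of $W$. The eigenvalues are $\lambda(\eta)=(1+2\cos\eta_1+2\cos\eta_2)/5$, and $1-\lambda(\eta)$ is comparable to $|\eta|^2$. Frequencies are added modulo $2\pi$.

Write $\mu=\sin\varphi$ with $\pi/4<\varphi<\pi/2$. Put $\beta=\ee^{\ii\varphi}\cos\varphi$, so that $|1-\beta|=\mu$, and let $\xi_0=(\pi/2,0)$. Define $M\chi_\xi=m(\xi)\chi_\xi$, where
\[
m(\xi_0)=1-\beta,\qquad m(\xi)=1-\bar\beta\quad\text{for }0<|\xi-\xi_0|<1/2.
\]
Extend $m$ to three further discs by $m(-\xi)=\overline{m(\xi)}$ and $m(\xi+(0,\pi))=-m(\xi)$, and by zero elsewhere. The first rule makes $M$ real and the second makes its diagonal zero. Clearly $\|M\|_2=\mu$.

The complexified iteration \eqref{error} preserves the matrices of the form $e_{ij}=\chi_{\xi_0}(j)\sum_\eta a_\eta\chi_\eta(i-j)$. It acts on their coefficients by
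\[
a_\eta\mapsto\lambda(\eta)\Big(a_\eta-\frac\omega n\sum_{\eta'}\big(1-m(\xi_0-\eta')\big)a_{\eta'}\Big).
\]
Hence $a_\eta=\lambda(\eta)/(z-\lambda(\eta))$ is an eigenvector with eigenvalue $z$ if
\begin{equation}\label{char}
\frac1\omega+\frac1n\sum_\eta\frac{\lambda(\eta)\,(1-m(\xi_0-\eta))}{z-\lambda(\eta)}=0.
\end{equation}

Let $r_n=\frac1n\sum_{0<|\eta|<1/2}\lambda(\eta)/(1-\lambda(\eta))$. All terms are positive, and $r_n\to\infty$ because $|\eta|^{-2}$ is not integrable at the origin of the plane. Substitute $z=1+s/(nr_n)$, with $s$ in a compact subset of $\mathbb C\setminus\{0\}$. The term $\eta=0$ of \eqref{char} equals $r_n\beta/s$. For $\eta\ne0$, the number $1-\lambda(\eta)$ is at least a constant times $1/n$, so $(z-\lambda(\eta))/(1-\lambda(\eta))\to1$ uniformly. The terms with $0<|\eta|<1/2$ therefore contribute $r_n\bar\beta(1+o(1))$, and the remaining terms contribute $O(1)$.

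After division by $r_n$, the left side of \eqref{char} converges locally uniformly to $\beta/s+\bar\beta$. This function vanishes at $s=-\ee^{2\ii\varphi}$, which has positive real part. By Hurwitz's theorem, \eqref{char} has a root with $|z|>1$ for all large $p$.
\end{proof}

So the constant in Theorem \ref{th:fixed} cannot be increased, even by a relaxation parameter $\omega\in(0,1]$ chosen independently of the network.

\subsection{Periodic pairwise averaging}
A \emph{pairwise averaging} replaces the estimates in each of some disjoint pairs of nodes by their mean, and leaves the other nodes unchanged. These are the Metropolis weights of a matching, and A2 holds with $w_{\min}=1/2$.

\begin{theorem}\label{th:tree}
There is an absolute constant $C$ with the following property. For every sufficiently large $B$, there are a connected graph, a $B$-periodic sequence of pairwise averagings that uses each link once per period, and a real matrix $M$ with zero diagonal and $\|M\|_2\le C/B$, for which DFIX with $\omega=1$ diverges.
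\end{theorem}

The idea is that two nodes which visit $m$ common neighbours in opposite orders exchange their information, with a loss of order $1/m$. Placing such an exchanger on every edge of a binary tree makes information circulate around the tree. The loss accumulates with the depth of the tree, so exponentially many leaves are visited in nearly cyclic order.

\begin{proof}
\emph{The network.} Let $m$ be the largest even integer with $3m+1\le B$, and put
\[
t=\frac2{m+2},\qquad r=\lfloor m/200\rfloor,\qquad N=2^r.
\]
Then $rt\le0.01$, and we assume $r\ge3$. Take complete binary trees $\T$ and $\T'$ of depths $r$ and $r'$, where $r'$ will be large. Join their roots by a \emph{central edge}, regarded as the parent edge of both roots. Colour the edges modulo $3$: if the parent edge of a vertex has colour $a$, its left and right child edges have colours $a+1$ and $a+2$.

The network has three kinds of nodes. The vertices of the trees are \emph{hubs}. Every tree edge $uu'$, including the central one, is replaced by $m$ \emph{relays}, each linked to $u$ and $u'$. Finally, let $\ell_1,\dots,\ell_N$ be the leaves of $\T$ from left to right, and link a new node $j$, called a \emph{worker}, to each $\ell_j$.

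Define pairwise averagings $U_1,\dots,U_B$ as follows. The matrix $U_1$ pairs each worker $j$ with $\ell_j$. For $a\in\{0,1,2\}$ and $1\le s\le m$, the matrix $U_{1+am+s}$ acts on each edge $uu'$ of colour $a$: it pairs $u$ with relay $s$ and $u'$ with relay $m+1-s$. These relays are different because $m$ is even. Any remaining matrices are identities. Let $W^k=U_{B-k}$ for $0\le k<B$, repeated periodically, and put $P=U_1U_2\cdots U_B$.

\emph{Reduction to hitting times.} The matrix $M$ will vanish outside the rows and columns of the workers. We consider only estimates supported on the workers' coordinates. Step 1 then changes nothing at hubs and relays. A worker communicates only at the last iteration of a period, and its update is idempotent because $m_{jj}=0$. Hence one period of DFIX equals a single iteration of DFIX with weight matrix $P$.

Let $\tau_j\ge1$ be the first positive time at which the Markov chain with matrix $P$ is at node $j$. For $0<\zeta<1$, put $F_{ij}=\Ex_i\zeta^{\tau_j}$. Suppose that a positive vector $v\in\R^N$ satisfies
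\begin{equation}\label{eig}
\sum_{j=1}^Nm_{ij}F_{ij}v_j=v_i,\qquad i=1,\dots,N.
\end{equation}
Start from $e_{ij}=F_{ij}v_j$, for all nodes $i$ and workers $j$. Step 1 replaces $e_{jj}$ by $v_j$. Since $P_{ij}+\sum_{l\ne j}P_{il}F_{lj}=F_{ij}/\zeta$, each period multiplies the error by $1/\zeta>1$. It remains to arrange \eqref{eig} with $\|M\|_2\le C/B$.

The chain can enter worker $j$ only from $\ell_j$. For workers $i\ne j$ we therefore have
\[
F_{ij}=\Phi_{ij}\beta_j,\qquad\Phi_{ij}:=F_{i\ell_j},\quad\beta_j:=F_{\ell_jj}\ge\zeta/2.
\]

\emph{Crossing an edge.} View the chain as a walker that moves by $U_1,\dots,U_B$ in turn and is observed at the end of each period. When its node is paired, the walker moves to either member of the pair with probability $1/2$.

An \emph{attempt} at the edge $uu'$ begins when the walker is on one of these two hubs at the start of the $m$ steps of that colour. It ends at the first time that the walker is on one of them at the close of those $m$ steps, possibly in a later period. The attempt \emph{succeeds} if the walker has changed hub.

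Write $(u,s)$ for the meeting of $u$ with relay $s$. Each relay meets $u$ and $u'$ alternately. So after $(u,s)$ the walker's next meeting is $(u,s+1)$ or $(u',s)$, with equal probability. After $(u',s)$ it is $(u',s-1)$ or $(u,s)$. Here $(u,m+1)$ and $(u',0)$ stand for the end of the attempt on $u$ and on $u'$. The function with values $s+1$ at $(u,s)$ and $s$ at $(u',s)$ is harmonic for these transitions. An attempt from $u$ starts at the value $2$ and stops at $m+2$ or $0$. It thus fails with probability $2/(m+2)=t$. The same holds from $u'$ by symmetry, and the outcomes of successive attempts are independent.

After an attempt, the walker attempts the next edge of its current hub, in the cyclic order parent, left child, right child. At a leaf $\ell_j$ it may first spend some periods at worker $j$.

\emph{Choice of $\zeta$.} An \emph{excursion} begins when the walker starts an attempt at the central edge from the root of $\T$. It ends when an attempt at that edge next ends on that root. Let $X$ be the number of ends of periods during an excursion. It is finite almost surely.

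After entering an inner vertex from its parent, the walker attempts both child edges before the parent edge. Call an edge open if its first attempt in the excursion succeeds. If the central edge is open, the excursion visits the whole open cluster of the root of $\T'$. The probability that it does not reach depth $r'$ is therefore at most the smallest root of $q=t+(1-t)q^2$, which is $2/m$. At most three attempts begin in one period, so
\[
\Ex\zeta^X\le2/m+\zeta^{r'/3-1}.
\]
Since $\Ex\zeta^X\to1$ as $\zeta\to1$, for large $r'$ we can choose $\zeta\in(0,1)$ with $\Ex\zeta^X=1/2$. The same bound shows that $\zeta\to1$ as $r'\to\infty$.

\emph{Estimate of $\Phi$.} Let $i<j$. With probability at least $1-2rt$, the first attempts at all edges of the path from $\ell_i$ to $\ell_j$ succeed. The walker then follows this path, with finite detours into side subtrees, and reaches $\ell_j$ without attempting the central edge. It is still on $\ell_j$ at the end of that period. The law of this journey does not depend on $r'$. Hence $1-2rt-o(1)\le\Phi_{ij}\le1$ as $r'\to\infty$.

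Let $j<i$. With probability at least $1-rt$, the first attempts along the path from $\ell_i$ to the root succeed. The walker then starts an excursion without visiting any leaf to the left of $\ell_i$. By the strong Markov property, the excursion contributes the factor $1/2$. Afterwards, with probability at least $1-rt$, the walker descends to $\ell_j$ before it attempts the central edge again. Hence $\frac12(1-rt)^2-o(1)\le\Phi_{ij}\le\frac12+rt$.

We can therefore fix $r'$ so large that $\zeta\ge1/2$ and
\begin{equation}\label{Phi}
|\Phi_{ij}-1|\le0.03\ \text{ for }i<j,\qquad|\Phi_{ij}-\tfrac12|\le0.03\ \text{ for }j<i.
\end{equation}

\emph{The matrix.} Let $G$ be the $N\times N$ circulant matrix with $G_{i,i\pm s}=\pm1/s$ for $1\le s\le N/4$, indices modulo $N$, and with zeros elsewhere. Its eigenvalues have the form $2\ii\sum_{s\le N/4}\sin(s\theta)/s$. These sine sums are bounded by $2$ in modulus, so $\|G\|_2\le4$.

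Put $y_j=2^{-j/N}$. If $j\equiv i+s\pmod N$ with $1\le s<N$, then \eqref{Phi} shows that $\Phi_{ij}y_j/y_i$ is within $0.06$ of $2^{-s/N}$. Consequently
\[
\sigma_i:=\sum_{j\ne i}G_{ij}\Phi_{ij}\frac{y_j}{y_i}\ge\big(2^{-1/4}-2^{-3/4}-0.12\big)\sum_{s=1}^{N/4}\frac1s\ge\frac{(r-2)\log2}8 .
\]
Set $m_{ij}=G_{ij}/(\sigma_i\beta_i)$ and $v_j=y_j/\beta_j$. Then \eqref{eig} holds and $M$ has zero diagonal. Since $\beta_i\ge1/4$,
\[
\|M\|_2\le\frac{128}{(r-2)\log2}\le\frac CB.\qedhere
\]
\end{proof}

\section{Conclusions}
With symmetric weights, DFIX converges for linear and nonlinear Euclidean contractions below a threshold that does not depend on the size of the network. Over all fixed connected networks the threshold is exactly $1/\sqrt2$. Over all $B$-periodic weights with a given $w_{\min}\le1/2$, the threshold of the undamped method has order exactly $1/B$. In particular, using links less often can destroy convergence, which cannot happen under the infinity norm condition of \cite{dfix}.

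Three points remain open. For nonperiodic weights satisfying A3, our bounds differ by a factor $\log B$. We do not know whether the order $\sqrt\gamma$ in Theorem \ref{th:random} is optimal. Finally, we have proved that the rate is linear, but we have not determined how it depends on the network.

\end{document}
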